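# How Much Is a Split Worth in Meta-Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many meta-learning algorithms cut the examples of each task into a few folds and then use only the average loss on each fold. For linear centroid meta-learning with agnostic data, Bai et al. (2021) showed that one algorithm without a split is inconsistent. They also showed that the train-validation algorithm is consistent for the smaller number of shots in its training fold. This leaves open whether the failure is due to the algorithm or to the missing split, and what a split buys when the target is held fixed.

We determine the minimax error, with unlimited tasks, of every splitting scheme with fixed proportions. The best $N$-shot centroid can be learned exactly if and only if some proper subcollection of the folds contains exactly $N$ examples. Otherwise the minimax relative excess loss has order $(n\lambda)^{-2r}$ in every dimension. Here $n$ is the number of examples per task, $\lambda$ is the ridge penalty, and $r$ is an integer determined by the polynomial identities among weighted power sums. For $N=n$, no split gives $r=1$, the even split gives $r=2$, and every uneven split gives $r=3$. With $K$ equal folds $r=K$, whereas folds in proportion $1:2:\dots:2^{K-1}$ give $r=2^K-1$.

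## 1 Introduction

A meta-learner uses many small tasks to find a prior from which a new task can be learned quickly. Typically it adapts the prior on one part of each task's data and scores the result on another part. Bai et al. (2021) studied the role of this split in the linear centroid problem of Denevi et al. (2018), where adaptation is ridge regression towards a shared centroid. They compared the *train-val method*, which splits the $n$ examples of a task as $n_1+n_2$, with the *train-train method*, which adapts and scores on all $n$. Their Theorem 1 says that, without structural assumptions, the first is consistent and the second is not.

That theorem concerns two particular algorithms, so another method might succeed without splitting. It also judges them against different targets. Train-train is asked for the best $n$-shot centroid, and train-val only for the best $n_1$-shot centroid. A user who will adapt on $n$ examples at test time needs the former. We therefore ask:

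> **Question**: For a fixed test-time target, how accurate is the best method that uses a given way of splitting the data?

We allow any method that sees each task through the empirical loss functions of its folds, and we give it infinitely many tasks. Any remaining error is then caused by the splitting scheme. Our results are as follows.

- **A split is necessary for every method** (Section 3). The best $N$-shot centroid is exactly learnable if and only if the train-val method can be run on the given folds with $N$ training examples.

- **We find the minimax rate of every scheme with fixed proportions** (Section 4.1). It is $(n\lambda)^{-2r}$ for an algebraic invariant $r$ of the proportions. The constants do not depend on $\lambda$ or on the dimension.

- **The even split is the worst two-fold split** (Section 4.2). For the $n$-shot target, the rate is $(n\lambda)^{-2}$ with no split, $(n\lambda)^{-4}$ with an even split, and $(n\lambda)^{-6}$ with any uneven split. Train-train is rate-optimal among methods that do not split. The usual train-val method has the same rate as train-train.

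- **Unequal folds can be exponentially more useful than equal ones** (Section 4.2). A geometric sequence of $K$ folds has the same exponent as $2^K-1$ equal folds.

- The main technical tool turns an identity among power sums into two bounded task distributions whose fold losses have exactly the same law (Section 4.3).

### 1.1 Related work

**Sample splitting in meta-learning.** The closest work is Bai et al. (2021). Their main theorem concerns the $O(1/T)$ error from having $T$ tasks in a realizable model, whereas we study the agnostic error that remains as $T\to\infty$. Chen et al. (2020) and Al-Shedivat et al. (2021) give generalization upper bounds for objectives with and without a split. Saunshi et al. (2021) separate the two objectives in representation learning. Konobeev et al. (2021) prove lower bounds in a Gaussian model for learners that see all the data. We know of no earlier lower bound in the centroid problem that covers all methods using a given splitting scheme.

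**Bias reduction.** Combining fits on subsamples of different sizes goes back to Quenouille (1956) and Schucany et al. (1971). The idea has been applied to cross-validation (Burman, 1989), panel data (Dhaene and Jochmans, 2015), conditional stochastic optimization (He and Kasiviswanathan, 2023) and sketched ridge regression (Liu and Schäfer, 2026). The explicit method in Section 4.2 is an instance of it. Our contribution is to find the order at which every such correction must stop, and to attain that order for all proportions.

**Tools.** Lower bounds from two priors with matching moments are classical (Lepski et al., 1999). Partial identification from many short samples is studied by Chernozhukov et al. (2013), among others. The identities we use are the equations of coincident root loci (Chipalkatti, 2003); see also Etingof and Rains (2016). Our determinantal operators are modelled on those of Sekiguchi (1977). The upper bound uses exchangeability in the manner of Mourtada and Rosasco (2022), and an operator factorization similar to that of Mingo and Speicher (2012).

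## 2 Preliminaries

**Linear centroid meta-learning.** A task is a distribution $p$ of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, drawn from a task distribution $\Pi$. We assume only that $\|x\|\le1$ almost surely and $\mathbb E_{p\sim\Pi}\mathbb E_p\,y^2<\infty$. Each training task supplies $n$ i.i.d. examples.

**Inner loop.** Given a centroid $w_0$ and $N$ examples $(X,\mathbf y)$, the inner solver returns
$$\mathcal A_\lambda(w_0;X,\mathbf y)=\arg\min_w\ \tfrac1N\|Xw-\mathbf y\|^2+\lambda\|w-w_0\|^2 .$$

**Outer loop.** The $n$ examples are divided, by position, into folds of sizes $n_1,\dots,n_K\ge1$. The *fold losses* are the quadratic functions
$$\hat\ell_j(w)=\frac1{2n_j}\sum_{i\in\text{fold }j}(y_i-x_i^\top w)^2,\qquad j=1,\dots,K.$$

> **Fold-based method**: any rule that computes a centroid from the joint law of $(\hat\ell_1,\dots,\hat\ell_K)$ under $\Pi$.

This law is what infinitely many tasks reveal. The class contains the large-$T$ limits of train-train ($K=1$), train-val ($K=2$), $K$-fold cross-validation, and variants that adapt by full-batch gradient steps. A method may also merge folds, reweight them, or train with other solvers and penalties. Access to minibatches or single examples amounts to using more folds.

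**Meta-test time.** The $N$-shot test loss is
$$L_N(w_0)=\tfrac12\,\mathbb E\big(y'-x'^\top\mathcal A_\lambda(w_0;X,\mathbf y)\big)^2,$$
where the $N$ examples and $(x',y')$ are drawn independently from a new task. Since labels are not normalized, we use the relative excess loss and its minimax value,
$$\mathrm{Err}(w_0)=\frac{L_N(w_0)-\min L_N}{L_N(w_0)},\qquad \mathcal E=\inf_{\text{fold-based }\hat w_0}\ \sup_\Pi\ \mathrm{Err}(\hat w_0),$$
with $0/0=0$.

Our lower bounds use two task distributions with identical laws of the fold losses. They therefore also hold, with probability at least $1/2$, for randomized methods with any finite number of tasks. Our upper bounds minimize the expectation of a per-task quadratic loss. When $L_N$ is strongly convex, the empirical minimizers converge to this minimizer as $T\to\infty$.

## 3 The necessity of sample splitting

We first determine when the error can be zero.

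**Theorem 1 (Exact learnability).** *For all $d,N\ge1$, all $\lambda>0$ and all fold sizes, $\mathcal E=0$ if and only if $N=\sum_{j\in I}n_j$ for some proper subset $I\subsetneq\{1,\dots,K\}$.*

The "if" direction is Theorem 1(a) of Bai et al. (2021), and the converse shows that it is the only consistent case. Without a split, no method is consistent for any number of shots. With any split, no method is consistent for $N=n$.

**Proof intuitions.** We use noiseless one-dimensional tasks $y=\pm x$ whose input distribution depends on the sign. A fold reveals only the sign and the sum of its squared inputs. We build two mixtures of input distributions that give these sums the same joint law but carry different weights in the test loss. No method can then tell which sign the centroid should favor. The dependence between inputs and labels is what separates this example from the realizable analysis of Bai et al., which takes them to come from independent inputs and coefficients. The proof is in Appendix A.

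## 4 Are all splits equally good?

To measure the error, fix positive integers $\mathbf k=(k_1,\dots,k_K)$ and $\tau$, and put $k=\sum_jk_j$. Let all sizes grow in proportion:
$$n_j=k_jm,\qquad n=km,\qquad N=\tau m .$$

### 4.1 Minimax rates

For $a\in\mathbb R^K$ and $l\ge1$, define the weighted power sums
$$P_l(a)=\sum_{j=1}^Kk_ja_j^l .$$
Consider real polynomials in variables $z_1,z_2,\dots$. Give $z_l$ *weight* $l$ and *order* $l-1$, and extend both additively to monomials. The order of a polynomial is the largest order of its monomials.

**Definition.** A *relation* is a polynomial $R$, homogeneous in weight, such that $R(P_1(a),P_2(a),\dots)=0$ for all $a$. It *detects* $\tau$ if $\frac{\partial R}{\partial z_1}(\tau,\tau,\dots)\ne0$. The *exponent* $r(\mathbf k,\tau)$ is the least order of a relation that detects $\tau$.

For example, with no split and $N=n$ we have $\mathbf k=(1)$ and $\tau=1$. The relation $z_2-z_1^2$ detects $\tau$, and the exponent is $1$. Lemma A.1 shows that the exponent is finite exactly when Theorem 1 gives $\mathcal E>0$.

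**Theorem 2 (Minimax rate of a splitting scheme).** *Suppose $r=r(\mathbf k,\tau)$ is finite. There are $c,C>0$, depending only on $(\mathbf k,\tau)$, such that for all $d\ge1$, all $\lambda\in(0,1]$ and all $m$ with $n\lambda\ge C$,*
$$c\,(n\lambda)^{-2r}\le\mathcal E\le C\,(n\lambda)^{-2r}.$$

The lower bound uses only noiseless linear tasks. The upper bound is attained by a fixed linear combination of losses of one type: fit ridge regression with a weight on each fold, and evaluate it on one fold.

### 4.2 Comparison of splitting schemes

We now take $N=n$, the target that Bai et al. set for train-train. Let $s(\mathbf k)$ be the number of distinct sums of nonempty subcollections of $k_1,\dots,k_K$.

In the main cases a simple method is optimal. Let $\mathcal Q$ be the set of sizes of nonempty proper unions of folds. For each $q\in\mathcal Q$, run $\mathcal A_\lambda$ on one union of that size. Let $\mathrm{gap}_q(w_0)$ be its average loss on the other examples minus its average loss on the union. Write $\ell^{\mathsf{tr\text{-}tr}}$ for the train-train loss on all $n$ examples.

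> **Gap extrapolation**: minimize the expectation of
> $$\ell^{\mathsf{tr\text{-}tr}}(w_0)+\sum_{q\in\mathcal Q}\mathrm{gap}_q(w_0)\cdot\frac qn\prod_{q'\in\mathcal Q\setminus\{q\}}\frac{1/n-1/q'}{1/q-1/q'} .$$

With no split this is train-train. With an even split it is $\ell^{\mathsf{tr\text{-}tr}}+\frac12\mathrm{gap}_{n/2}$, which has the same expectation as Burman's (1989) corrected two-fold cross-validation. With an uneven split it is
$$\ell^{\mathsf{tr\text{-}tr}}+\frac{n_1^3\,\mathrm{gap}_{n_1}-n_2^3\,\mathrm{gap}_{n_2}}{n^2(n_1-n_2)} .\tag{1}$$

**Theorem 3 (Comparison of exponents).** *Let $N=n$. Then $s(\mathbf k)\le r\le k$, and $r\le3$ when $K=2$. In the regime of Theorem 2, this gives the following rates.*

| Proportions of the folds | Exponent $r$ | Order of $\mathcal E$ |
|---|---|---|
| no split | $1$ | $(n\lambda)^{-2}$ |
| $1:1$ | $2$ | $(n\lambda)^{-4}$ |
| $k_1:k_2$ with $k_1\ne k_2$ | $3$ | $(n\lambda)^{-6}$ |
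| $K$ equal folds | $K$ | $(n\lambda)^{-2K}$ |
| $1:2:4:\dots:2^{K-1}$ | $2^K-1$ | $(n\lambda)^{-2(2^K-1)}$ |

*Gap extrapolation attains the rate in every row. For any fixed split ratio, the worst-case error of the train-val method has order $(n\lambda)^{-2}$.*

**Implications.** On a common target, the two methods of Bai et al. have the same agnostic rate. Train-train makes rate-optimal use of unsplit data, while train-val leaves most of the value of its split unused. An even split measures the generalization gap at one sample size, and an uneven split measures it at two. The lower bound shows that no other use of two equal halves can make up the difference.

These statements concern the error floor. The coefficients in (1) grow as the split approaches $1:1$, so a nearly even split may need many tasks before its advantage appears.

### 4.3 Overview of techniques

**Why power sums appear.** Give each example in fold $j$ the weight $a_j/m$. The $l$-th cumulant of a weighted sum of examples is $m^{1-l}P_l(a)$ times that of one example. Hence the terms of size $m^{-i}$ in an expected loss involve the monomials of order $i$ in the $P_l(a)$. A relation is a constraint shared by all observable losses, and a detecting relation is one that the test loss violates.

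**Upper bound.** We prove this expansion with a dimension-free remainder that is proportional to the test loss. If no relation of order below $r$ detects $\tau$, linear duality gives a combination of observable losses equal to $(1+O((n\lambda)^{-r}))L_N$.

**Lower bound.** If the cumulants of the input could be varied freely, a relation would give a differential equation satisfied by all observable expectations. Bounded inputs do not allow this, and an approximate equation is useless against infinitely many tasks. We obtain an exact equation from the roots of a probability generating function and Cramer's rule. Its adjoint, applied to a bump function, gives the two indistinguishable mixtures.

## 5 Conclusion

In agnostic centroid meta-learning, the value of a splitting scheme with fixed proportions is measured by one integer. For the standard schemes, this integer is the number of different sample sizes that the folds can form. We do not have a closed form for it for all proportions with $K\ge3$. We have also not treated rates for proportions that vary with $n$, or the number of tasks needed to reach the error floor.

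## Appendix A. Proof of Theorem 1

### A.1 Existence of detecting relations

For a relation $R$, write $R_0=R(\tau,\tau,\dots)$ and $R_1=\partial_{z_1}R(\tau,\tau,\dots)$. Define polynomials $e_l(z)$ of weight $l$ by
$$1+\sum_{l\ge1}e_l\rho^l=\exp\Big(\sum_{l\ge1}(-1)^{l-1}z_l\rho^l/l\Big).\tag{2}$$
At $z=P(a)$ this series is $\prod_j(1+a_j\rho)^{k_j}$, and at $z=(\tau,\tau,\dots)$ it is $(1+\rho)^\tau$.

**Lemma A.1.**

1. *If a relation has $R_0\ne0$, then some relation of the same order detects $\tau$.*
2. *If $\tau\ge k$, then $r\le k$.*
3. *No relation detects $\tau$ if and only if $\tau=\sum_{j\in I}k_j$ for a proper subset $I$.*

*Proof.* (1) If $R_1=0$, then $z_1R$ detects $\tau$.

(2) The polynomial $e_{k+1}$ is a relation of order $k$. Its $z_1$-derivative is $e_k$, which equals $\binom\tau k\ne0$ at $(\tau,\tau,\dots)$.

(3) Given such an $I$, take $a_j=1$ on $I$, $a_{j_0}=u$ for one $j_0\notin I$, and $a_j=0$ elsewhere. Then $P_l=\tau+k_{j_0}u^l$. Differentiating $R(P)=0$ at $u=0$ gives $R_1=0$.

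For the converse, by (2) we may assume that $\tau<k$ and that $\tau$ is not a subset sum. Consider the map sending $a\in\mathbb C^K$ to the coefficients $(e_1,\dots,e_k)$ of $\prod_j(1+a_j\rho)^{k_j}$. Each $a_j$ satisfies a monic equation in these coefficients, so the map is finite and its image is Zariski closed. By unique factorization, $(1+\rho)^\tau$ is not in the image. Some polynomial therefore vanishes on the image but not at this point. The image is invariant under weighted scaling, so the real or imaginary part of a homogeneous component is a relation with $R_0\ne0$. Now apply (1). ∎

### A.2 Two indistinguishable task distributions

Fix an integer $J\ge1$. For the law of a variable $U\in\{0,\dots,J\}$, put $\varphi(a)=\mathbb E(1+a)^U$ and $\mu=\varphi'(0)=\mathbb EU$. Define
$$H=\frac\mu J\int_0^\infty te^{-t}\varphi(b_t)^N\,dt,\qquad b_t=e^{-t/(JN\lambda)}-1 .\tag{3}$$

**Lemma A.2.** *Let $\nu$ be a finite signed measure on such laws. Suppose that $\int\prod_j\varphi(a_j)^{n_j}\,d\nu=0$ for all $a\in\mathbb R^K$ and that $\int H\,d\nu\ne0$. Then $\mathcal E\ge\delta^2$, where $\delta=\int H\,d\nu\big/\int H\,d|\nu|$.*

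*Proof.* We use only the first input coordinate, so assume $d=1$. Consider the task $x=\sqrt{U/J}$, $y=\omega x$, where $\omega=\pm1$. If $\hat s$ is the mean of $N$ squared inputs, then $\mathcal A_\lambda-\omega=\lambda(w_0-\omega)/(\lambda+\hat s)$. Since
$$\frac{\lambda^2}{(\lambda+\hat s)^2}=\int_0^\infty te^{-t}e^{-t\hat s/\lambda}\,dt,$$
the test loss of this task is $\frac12H(w_0-\omega)^2$.

Taking $a=0$ shows that the positive and negative parts of $\nu$ have equal mass. Normalize them to probability measures $\nu_+$ and $\nu_-$. For $\epsilon=\pm1$, let $\Pi_\epsilon$ draw $\omega$ uniformly and then draw the law of $U$ from $\nu_{\epsilon\omega}$.

The fold losses are functions of $\omega$ and the $K$ fold sums of $U$. Given $\omega$, the generating function of these sums is $\int\prod_j\varphi(a_j)^{n_j}d\nu_{\epsilon\omega}$, which does not depend on $\epsilon$. A method therefore returns the same $w_0$ under both distributions.

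With $h=\int H\,d(\nu_++\nu_-)$, the test loss under $\Pi_\epsilon$ is
$$\tfrac h4\big[(w_0-\epsilon\delta)^2+1-\delta^2\big].$$
For one choice of $\epsilon$ we have $|w_0-\epsilon\delta|\ge|\delta|$, and then $\mathrm{Err}(w_0)\ge\delta^2$. ∎

### A.3 Proof of main theorem

Suppose a proper union of folds has size $N$. Training on it and validating on the rest gives expected loss $L_N$, so $\mathcal E=0$.

Otherwise apply Lemma A.1 with $k_j=n_j$ and $\tau=N$. Let $R$ be a detecting relation of weight $W$, and take $J=W$. Write $\varphi(a)=1+\sum_{l\le W}\gamma_la^l$. The vectors $\gamma$ that arise from laws form a set with nonempty interior.

Write formally $\log\varphi(a)=\sum_l\chi_la^l$. Then $(\chi_1,\dots,\chi_W)$ is a polynomial change of coordinates from $\gamma$. If $\chi_i$ is given weight $i$, each later $\chi_l$ is a polynomial of weight $l$ in these coordinates.

The functional $\Lambda f=R(\partial_{\chi_1},\dots,\partial_{\chi_W})f\big|_{\chi=0}$ depends only on the weight-$W$ part of $f$. Hence
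$$\Lambda\prod_j\varphi(a_j)^{n_j}=\Lambda\, e^{\sum_l\chi_lP_l(a)}=R(P(a))=0,$$
$$\Lambda\big[\mu\varphi(b)^N\big]=\Lambda\big[\chi_1e^{\sum_l\chi_lNb^l}\big]=R_1b^{W-1}.$$
Since $b_t<0$ for $t>0$, equation (3) gives $\Lambda H\neq0$.

All these functions are polynomials in $\gamma$ of bounded degree. On that finite-dimensional space, $\Lambda$ is a finite linear combination of evaluations at points of any given open set. This gives a measure $\nu$ satisfying Lemma A.2, so $\mathcal E>0$. ∎

## Appendix B. Proof of Theorem 2

Throughout, $\lambda\le1$ and $\theta=1/(m\lambda)$ is below a small constant. In particular, $m$ is large. Constants never depend on $d,m,\lambda,\Pi$ or $w_0$.

### B.1 Expansion of the fold losses

Let $\pi$ range over integer partitions whose parts are all at least $2$, including the empty partition. Write $|\pi|$ for the sum of the parts, and put
$$o(\pi)=\sum_i(\pi_i-1),\qquad P_\pi=\prod_iP_{\pi_i},\qquad z_\pi=\prod_iz_{\pi_i}.$$
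Note that $|\pi|\le2o(\pi)$.

Let $a\in[0,\infty)^K$ satisfy $P_1(a)=1$. Give example $i$ in fold $j$ the weight $v_i=a_j/m$, so that $\sum_iv_i=1$. Define
$$\hat w_a=\arg\min_w\sum_iv_i(y_i-x_i^\top w)^2+\lambda\|w-w_0\|^2,\qquad V_j(a)=2\,\mathbb E\,\hat\ell_j(\hat w_a).$$
The quantity $V_j(a)$ is quadratic in $w_0$ and is available to a fold-based method.

**Lemma B.1.** *There are numbers $A_\pi,B_\pi$, depending only on $(\Pi,w_0,\lambda)$, such that for all $\mathbf k,a,j$ and all integers $r\ge1$,*
$$V_j(a)=\sum_{o(\pi)<r}m^{-o(\pi)}\Big(B_\pi P_\pi(a)+A_\pi\frac{\partial_jP_\pi(a)}{k_j}\Big)+O(\theta^rB_\emptyset).\tag{4}$$
*The constants depend only on $(\mathbf k,a,r)$.*

*Proof.* It suffices to treat one task and then average over $\Pi$. Put $\Sigma=\mathbb Exx^\top$ and $\Sigma_\lambda=\Sigma+\lambda I$. Let $w_\infty$ minimize $F(w)=\mathbb E(y-x^\top w)^2+\lambda\|w-w_0\|^2$. Define
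$$\varepsilon=y-x^\top w_\infty,\qquad L=\mathbb E\varepsilon^2,\qquad \tilde x=\Sigma_\lambda^{-1/2}x,\qquad \tilde\Sigma=\mathbb E\tilde x\tilde x^\top,\qquad g=\mathbb E\tilde x\varepsilon,$$
$$Y_i=\tilde x_i\tilde x_i^\top-\tilde\Sigma,\qquad \eta_i=\tilde x_i\varepsilon_i-g,\qquad \Delta=\sum_iv_iY_i,\qquad \xi=\sum_iv_i\eta_i .$$
From $\|\tilde x\|^2\le1/\lambda$ and $\tilde\Sigma\preceq I$ we get
$$\|Y_i\|\le1/\lambda,\qquad \mathbb EY_i^2\preceq I/\lambda,\qquad \mathbb E\|\eta_i\|^2\le L/\lambda,\qquad \|g\|^2\le L.\tag{5}$$

**Step 1: products.** Consider a product $\eta_{i_1}^\top Y_{i_2}\cdots Y_{i_{q-1}}\eta_{i_q}$, possibly with one factor $\tilde\Sigma$ inserted, or a product $g^\top Y_{i_1}\cdots Y_{i_{q-1}}\eta_{i_q}$. Its expectation is zero if some index occurs only once. Otherwise, if there are $b$ distinct indices,
$$|\mathbb E(\text{product})|\le\lambda^{-(q-b)}L .\tag{6}$$

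To see this, apply the factors from right to left. Integrate out each example just after its last occurrence, and track the $L^2$ norm of the resulting random vector. By (5), the first occurrence of an index multiplies this norm by at most $\lambda^{-1/2}$. The last occurrence followed by integration is the adjoint of such a map, so it also costs at most $\lambda^{-1/2}$. Any other occurrence costs at most $\lambda^{-1}$. Each end of the product contributes a further factor $\sqrt L$. This proves (6).

**Step 2: Taylor coefficients.** For this step let $v$ be a free variable near $0$, and consider
$$F_v(w)=F(w)+\sum_iv_i\big[(y_i-x_i^\top w)^2-\mathbb E(y-x^\top w)^2\big].$$
Its minimizer is $w_\infty+\Sigma_\lambda^{-1/2}\hat u$, where $\hat u=(I+\Delta)^{-1}\xi$. At the actual weights, the same formula gives $\hat w_a$. Put
$$M(v)=\mathbb E\min F_v=F(w_\infty)-\mathbb E\,\xi^\top\hat u,\qquad Z(v)=L-2\,\mathbb E\,g^\top\hat u+\mathbb E\,\hat u^\top\tilde\Sigma\hat u .$$
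Thus $Z$ is the expected squared residual on a fresh example. Differentiating the minimum gives
$$\mathbb E(\varepsilon_i-\tilde x_i^\top\hat u)^2=Z(v)+\partial_{v_i}M(v).\tag{7}$$

Expand $(I+\Delta)^{-1}$ as a power series and group the terms by their pattern of equal indices. A pattern with $b$ distinct indices of multiplicities $q_1,\dots,q_b\ge2$ contributes an expectation from Step 1 times
$$\sum_{i_1,\dots,i_b\text{ distinct}}v_{i_1}^{q_1}\cdots v_{i_b}^{q_b}.$$
By inclusion–exclusion, this sum is a fixed integer combination of the products $[v]_\pi=\prod_l\sum_iv_i^{\pi_l}$, where $\pi$ is obtained by merging parts of $(q_1,\dots,q_b)$. Merging does not decrease the order.

The Taylor series therefore have the form $M=\sum_\pi A_\pi[v]_\pi$ and $Z=\sum_\pi B_\pi[v]_\pi$. The coefficients do not depend on the number of examples, and
$$B_\emptyset=L,\qquad |A_\pi|+|B_\pi|\le C_\pi\lambda^{-o(\pi)}L\quad(\pi\ne\emptyset).$$
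At the actual weights, for $i$ in fold $j$,
$$[v]_\pi=m^{-o(\pi)}P_\pi(a),\qquad \partial_{v_i}[v]_\pi=m^{-o(\pi)}\partial_jP_\pi(a)/k_j .$$
So the degree-$2r$ Taylor polynomial of (7), evaluated at these weights, equals the sum in (4) up to $O(\theta^rL)$. It remains to compare this polynomial with $V_j(a)$.

**Step 3: the remainder.** Return to the actual weights and let $u_q=(-\Delta)^{q-1}\xi$. Expanding $\|u_q\|^2$ and using (6), with $\sum_iv_i=1$ and $\max_iv_i=O(1/m)$, gives $\mathbb E\|u_q\|^2=O(\theta^qL)$. Also,
$$\hat u=u_1+\dots+u_{2r}+u_*,\qquad u_*=(I+\Delta)^{-1}u_{2r+1}.$$
We claim that $\mathbb E\|u_*\|^2=O(\theta^{2r+1}L)$.

Take a fold whose examples have weight $v>0$. Inside it choose $2r+2$ disjoint groups of $b=\lfloor m/(2r+2)\rfloor$ examples. Then $v\le\lambda$, and $bv$ is bounded below by a positive constant. Put $G=(\lambda I+\sum_iv_ix_ix_i^\top)^{-1}$, and let $\mathbb E'$ integrate over one group.

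For a fixed matrix $S\succeq\lambda I$, the Sherman–Morrison formula gives
$$\mathbb E(S+vxx^\top)^{-1}\preceq S^{-1}-\tfrac v2S^{-1}\Sigma S^{-1}\preceq(S+\tfrac v2\Sigma)^{-1}.$$
Applying this $b$ times yields $\mathbb E'G\preceq(\lambda I+\frac{bv}2\Sigma)^{-1}\preceq C\Sigma_\lambda^{-1}$.

Now add a fresh input $x_0$ with weight $v$ to the group, and call the new inverse $G_+$. We have $Gx_0=(1+vx_0^\top Gx_0)G_+x_0$, and the scalar factor is at most $2$. By exchangeability of the $b+1$ inputs,
$$\mathbb E'G\Sigma G\preceq4\,\mathbb E'G_+x_0x_0^\top G_+\preceq\frac4{(b+1)v}\,\mathbb E'G_+\preceq C\Sigma_\lambda^{-1}.$$
Since also $\lambda G^2\preceq G$, we obtain
$$\mathbb E'(I+\Delta)^{-2}=\Sigma_\lambda^{1/2}\,\mathbb E'[G\Sigma_\lambda G]\,\Sigma_\lambda^{1/2}\preceq CI.\tag{8}$$

Each component of the Hoeffding decomposition of $u_{2r+1}$ involves at most $2r+1$ examples, so it misses some group. Thus $u_{2r+1}$ is a sum of $2r+2$ orthogonal pieces, each independent of one group. Applying (8) to each piece proves the claim.

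**Step 4: residuals.** Let $i$ lie in fold $j$, and let $u$ be some $u_q$ or $u_*$. If $a_j=0$, independence gives $\mathbb E(\tilde x_i^\top u)^2\le\mathbb E\|u\|^2$. If $a_j>0$, symmetry within the fold and the bound $\sum_iv_i\tilde x_i\tilde x_i^\top\preceq I+\Delta$ give
$$\mathbb E(\tilde x_i^\top u)^2\le(k_ja_j)^{-1}\,\mathbb E\,u^\top(I+\Delta)u .$$
Here $(I+\Delta)u_q=u_q-u_{q+1}$ and $(I+\Delta)u_*=u_{2r+1}$. In both cases, therefore,
$$\mathbb E(\tilde x_i^\top u_q)^2=O(\theta^qL),\qquad \mathbb E(\tilde x_i^\top u_*)^2=O(\theta^{2r+1}L).$$

Finally, expand the square in $V_j(a)=\mathbb E(\varepsilon_i-\tilde x_i^\top\hat u)^2$. The terms of total degree at most $2r$ in $v$ form the Taylor polynomial of Step 2. By Cauchy–Schwarz, all other terms are $O(\theta^rL)$. ∎

Apply the lemma with proportions $(\tau,1)$, weights $a=(1/\tau,0)$ and $j=2$. This gives
$$2L_N=\sum_{o(\pi)<r}N^{-o(\pi)}B_\pi+O(\theta^rB_\emptyset).\tag{9}$$
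In particular, $B_\emptyset\le4L_N$ for small $\theta$.

### B.2 Proof of the upper bound

We use a form of Kantorovich's inequality.

**Lemma B.2.** *Let $\tilde L$ be quadratic, with $|\tilde L-L_N|\le\delta L_N$ everywhere for some $\delta<1$. Then every minimizer $\tilde w$ of $\tilde L$ has $\mathrm{Err}(\tilde w)\le\delta^2$.*

*Proof.* Write $L_N$ and $\tilde L$ as symmetric bilinear forms $\Gamma$ and $\tilde\Gamma$ evaluated at $(w,1)$. By scaling and continuity, $-\delta\Gamma\preceq\tilde\Gamma-\Gamma\preceq\delta\Gamma$. Let $w_\star$ minimize $L_N$, and put $u=(\tilde w,1)$ and $u'=(\tilde w-w_\star,0)$.

Stationarity gives $\tilde\Gamma(u,u')=0$ and $\Gamma(u,u')=\Gamma(u',u')=L_N(\tilde w)-L_N(w_\star)$. Hence $\Gamma(u',u')\le\delta\sqrt{\Gamma(u,u)\Gamma(u',u')}$, which is the claim. ∎

Let $r=r(\mathbf k,\tau)$, and let $\pi$ range over partitions with $o(\pi)<r$. Let $\mathcal S=\{a\in(0,\infty)^K:P_1(a)=1\}$. We show that the vector $(\tau^{-o(\pi)},0)_\pi$ lies in the span of the vectors
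$$\big(P_\pi(a),\ \partial_jP_\pi(a)/k_j\big)_\pi,\qquad a\in\mathcal S,\quad 1\le j\le K.\tag{10}$$

Suppose $(\beta_\pi,\alpha_\pi)_\pi$ is orthogonal to all the vectors (10). Then on $\mathcal S$ the gradient of $\sum_\pi\alpha_\pi P_\pi$ is parallel to $(k_1,\dots,k_K)$, so this polynomial is constant on $\mathcal S$. The coefficient $\alpha_\emptyset$ plays no role in the orthogonality, so we may take the constant to be zero.

Next multiply the $j$-th orthogonality equation by $k_ja_j$ and sum over $j$. Euler's identity gives $\sum_\pi(\beta_\pi+|\pi|\alpha_\pi)P_\pi=0$ on $\mathcal S$. Therefore
$$\sum_\pi\alpha_\pi z_\pi z_1^{2r-|\pi|}\qquad\text{and}\qquad\sum_\pi(\beta_\pi+|\pi|\alpha_\pi)z_\pi z_1^{2r-|\pi|}$$
are relations of order below $r$.

By the definition of $r$ and Lemma A.1(1), both have $R_0=R_1=0$. By homogeneity, they and their $z_1$-derivatives also vanish at $z_l=\tau^{1-l}$. The first relation then gives $\sum_\pi|\pi|\alpha_\pi\tau^{-o(\pi)}=0$. With this, the second gives $\sum_\pi\beta_\pi\tau^{-o(\pi)}=0$. This proves the claim about the span.

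By (4) and (9), there is now a finite linear combination $\tilde L$ of the $V_j(a)$, depending only on $(\mathbf k,\tau)$, with $|\tilde L-L_N|\le C\theta^rL_N$ for all $w_0$. Lemma B.2 gives $\mathcal E=O(\theta^{2r})$. ∎

### B.3 Operators that read off coefficients

Fix $D\ge1$. For $\gamma\in\mathbb R^D$, write
$$\varphi_\gamma(a)=1+\sum_{l=1}^D\gamma_la^l=\prod_{l=1}^D(1+\rho_la),$$
with complex $\rho_l$. Polynomials in $\gamma$ are the same as symmetric polynomials in $\rho$. For a polynomial $Q$, put $f_Q(\gamma)=\prod_lQ(\rho_l)^m$. If $Q(\rho)=\prod_j(1+a_j\rho)^{k_j}$, then $f_Q(\gamma)=\prod_j\varphi_\gamma(a_j)^{k_jm}$.

**Lemma B.3.** *There are operators $\mathcal D_i=\sum_{l=0}^Dm^{-l}\mathcal D_{i,l}$, for $0\le i\le D$, with the following properties.*

1. *Each $\mathcal D_{i,l}$ is a differential operator in $\gamma$ with at most $l$ derivatives and real polynomial coefficients independent of $m$.*
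2. *$\mathcal D_{0,0}=1$, and $\mathcal D_{i,0}=0$ for $i\ge1$.*
3. *If $Q=\sum_{i=0}^De_i\rho^i$ with $e_0=1$, then $\mathcal D_if_Q=e_i\,\mathcal D_0f_Q$.*

*Proof.* Consider the $D\times(D+1)$ matrix of operators
$$\big(i\rho_l^{i-1}-m^{-1}\rho_l^i\,\partial_{\rho_l}\big)_{1\le l\le D,\ 0\le i\le D}.$$
Entries in different rows commute, so its maximal minors are well defined. Let $\mathcal D_i$ apply the minor that omits column $i$, and then multiply by $(-1)^i\big/\big(D!\prod_{l<l'}(\rho_{l'}-\rho_l)\big)$.

A minor sends symmetric polynomials to antisymmetric ones, so each $\mathcal D_{i,l}$ maps $\mathbb R[\gamma]$ to itself. It contains at most $l$ derivatives in $\rho$, so its $(l+1)$-fold commutators with multiplication operators vanish. On a polynomial ring, this characterizes differential operators with polynomial coefficients and at most $l$ derivatives. This proves (1).

When the terms in $m^{-1}$ are dropped, column $0$ vanishes and the other columns have determinant $D!\prod_{l<l'}(\rho_{l'}-\rho_l)$. This proves (2).

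In a minor applied to $f_Q$, each row acts once, on its own factor $Q(\rho_l)^m$. We may therefore replace $m^{-1}\partial_{\rho_l}$ by the scalar $Q'(\rho_l)/Q(\rho_l)$. The resulting scalar matrix annihilates $(e_0,\dots,e_D)$. By Cramer's rule, its vector of signed maximal minors is a multiple of $(e_0,\dots,e_D)$. This proves (3) for generic $\rho$, and hence as a polynomial identity. ∎

### B.4 Proof of the lower bound

Let $R$ detect $\tau$, with order $r$ and weight $W$. Every monomial of $R$ has at least $W-r$ factors. Put $D=\max(W,k,\tau+1)$ and $J=WD$.

By (2), each $z_l$ is a polynomial of weight $l$ in $e_1,\dots,e_l$ with no constant term. Setting $e_0=1$, we can thus write
$$R=\sum_{\mathbf i\in\{0,\dots,D\}^W}c_{\mathbf i}\,e_{i_1}\cdots e_{i_W},$$
where $c_{\mathbf i}=0$ unless at least $W-r$ of the indices are nonzero.

**The input laws.** Let $U$ be a sum of $W$ independent variables on $\{0,\dots,D\}$, with parameters $\gamma^{(1)},\dots,\gamma^{(W)}$. Then $\varphi=\prod_\beta\varphi_{\gamma^{(\beta)}}$.

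Set $\gamma=\lambda\zeta$, where each block $\zeta^{(\beta)}$ parametrizes a law with full support. Such $\zeta$ form a bounded open set $\Omega$. Multiplication by $\lambda\le1$ mixes each law with a point mass at zero, so $\gamma$ also defines valid laws. Put $\sigma=\sum_\beta\zeta_1^{(\beta)}/J\in(0,1)$. Then $\mu/J=\lambda\sigma$ and $0\le H\le\lambda$.

**The annihilator.** Let $\mathcal D_i^{(\beta)}$ act on block $\beta$, and define
$$\mathcal D=\sum_{\mathbf i}c_{\mathbf i}\,\mathcal D^{(1)}_{i_1}\cdots\mathcal D^{(W)}_{i_W},\qquad \mathcal U=\mathcal D^{(1)}_0\cdots\mathcal D^{(W)}_0,\qquad \Phi_Q=\prod_\beta f_Q(\gamma^{(\beta)}).$$
For $\deg Q\le D$ and $Q(0)=1$, Lemma B.3(3) gives
$$\mathcal D\Phi_Q=R[Q]\cdot\mathcal U\Phi_Q,\tag{11}$$
where $R[Q]$ is $R$ evaluated at the coefficients $e_i$ of $Q$. Take $Q=\prod_j(1+a_j\rho)^{k_j}$. Since $R$ is a relation,
$$\mathcal D\prod_j\varphi(a_j)^{n_j}=0\qquad\text{for all }a.\tag{12}$$

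We have $m^{-l}=\theta^l\lambda^l$ and $\partial_\gamma=\lambda^{-1}\partial_\zeta$. Parts (1) and (2) of Lemma B.3 therefore give
$$\mathcal D=\theta^{W-r}\mathcal D',\qquad \mathcal U=1+\theta\,\mathcal U' .\tag{13}$$
Here $\mathcal D'$ and $\mathcal U'$ are differential operators in $\zeta$ with at most $J$ derivatives. Their coefficients are polynomials whose degrees and coefficients are bounded uniformly over $\theta,\lambda\le1$.

**Its action on the test loss.** Take $Q=(1+b\rho)^\tau(1+u\rho)$ in (11). Then $\Phi_Q=\varphi(b)^N\varphi(u)^m$ and $R[Q]=R_0b^W+R_1b^{W-1}u+O(u^2)$. Differentiating at $u=0$ and dividing by $m$ gives
$$\mathcal D\big[\mu\varphi(b)^N\big]=\mathcal U\big[(R_0b^W\mu+R_1b^{W-1}/m)\,\varphi(b)^N\big].$$
Substituting into (3),
$$\frac{\mathcal DH}{\lambda\theta^W}=\int_0^\infty te^{-t}\;\mathcal U\Big[\Big(R_0\sigma\,(b_t/\theta)^W+\frac{R_1}J(b_t/\theta)^{W-1}\Big)\varphi(b_t)^N\Big]dt .$$

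As $\theta\to0$, we have $b_t/\theta\to-t/(J\tau)$ and $\varphi(b_t)^N\to e^{-t\sigma}$, uniformly in $\lambda\le1$, in $\zeta\in\Omega$ and in bounded $t$. Also $|b_t|/\theta\le t$.

Each factor $\varphi_{\gamma^{(\beta)}}(b_t)$ lies in $[0,1]$ and is affine in $\zeta$, with slopes at most $\lambda|b_t|$. So any $q$-fold $\zeta$-derivative of $\varphi(b_t)^N$ is at most $(N\lambda|b_t|)^q\le t^q$ in absolute value. By (13) and dominated convergence, uniformly in $\lambda$ and $\zeta$,
$$\frac{\mathcal DH}{\lambda\theta^W}\ \longrightarrow\ \frac{(-1)^W\,W!}{(J\tau)^W}\cdot\frac{(W+1)R_0\sigma-\tau R_1(1+\sigma)}{(1+\sigma)^{W+2}} .\tag{14}$$
Since $R_1\ne0$, the limit vanishes for at most one value of $\sigma$.

**The two mixtures.** Fix a closed ball in $\Omega$ on which the limit (14) does not vanish. Fix a nonzero smooth function $\psi\ge0$ supported in this ball. Let $d\nu=(\mathcal D'^*\psi)\,d\zeta$, where $\mathcal D'^*$ is the formal adjoint of $\mathcal D'$.

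By (12) and integration by parts, $\nu$ annihilates every $\prod_j\varphi(a_j)^{n_j}$. By (13), its total variation is bounded, so $\int H\,d|\nu|\le C\lambda$. By (14), for small $\theta$,
$$\Big|\int H\,d\nu\Big|=\theta^{r-W}\Big|\int\psi\,\mathcal DH\,d\zeta\Big|\ge c\lambda\theta^r .$$
Lemma A.2 now gives $\mathcal E\ge c'\theta^{2r}$. Since $\theta=k/(n\lambda)$, this completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Here $\tau=k$, and we write $s=s(\mathbf k)$.

### C.1 Bounds on the exponent

The bound $r\le k$ is Lemma A.1(2).

For the bound $r\ge s$, let $R$ be a relation of weight $W$ and order below $s$. The polynomials
$$f_0(u)=R(1,u,u^2,\dots),\qquad f_1(u)=\partial_{z_1}R(1,u,u^2,\dots)$$
have degree below $s$. If $q=\sum_{j\in I}k_j$ is a nonzero subset sum, choosing $a_j=1/q$ on $I$ and $a_j=0$ elsewhere gives $f_0(1/q)=0$. There are $s$ such sums, so $f_0\equiv0$.

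By Lemma A.1(3) and homogeneity, $f_1(1/q)=0$ at the $s-1$ proper subset sums. Moreover $f_1(0)=Wf_0(0)=0$. Hence $f_1\equiv0$, and $R$ does not detect $\tau$.

Now let $K=2$. The numbers $P_l(a)/k$ are the moments of a two-point distribution with masses $k_1/k$ and $k_2/k$. Its kurtosis is $k^2/(k_1k_2)-3$ whenever the two points differ. Therefore
$$\frac{z_4}k-\frac{4z_1z_3}{k^2}+\frac{6z_1^2z_2}{k^3}-\frac{3z_1^4}{k^4}-\Big(\frac{k^2}{k_1k_2}-3\Big)\Big(\frac{z_2}k-\frac{z_1^2}{k^2}\Big)^2$$
is a relation of order $3$. Its $z_1$-derivative at $(k,k,\dots)$ is $-4/k$, so $r\le3$.

For $\mathbf k=(1,\dots,1)$ we have $s=k=K$. For $\mathbf k=(1,2,\dots,2^{K-1})$ we have $s=k=2^K-1$. For two unequal folds we have $s=3$. The table now follows from Theorem 2.

### C.2 The explicit methods

**Gap extrapolation.** Apply Lemma B.1 to a single fold of size $q$, and subtract the result from (9) with $N=q$. The expected test loss minus the expected training loss at sample size $q$ is
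$$-\frac12\sum_{0<o(\pi)<s}|\pi|A_\pi\,q^{-o(\pi)}+O(\theta^sB_\emptyset),\qquad q\in\mathcal Q\cup\{n\}.$$
The sum is a polynomial in $1/q$ of degree below $s$ that vanishes at $0$. The coefficients in gap extrapolation are the Lagrange weights that recover its value at $1/n$ from the $s-1$ nodes $1/q$, $q\in\mathcal Q$. They depend only on $\mathbf k$.

The expected loss of the method is thus $(1+O(\theta^s))L_n$. By Lemma B.2 its error is $O(\theta^{2s})$, and $s=r$ in every row of the table.

**The train-val method.** Its expected loss is $L_{n_1}$, which equals $(1+O(\theta))L_n$ by (9). Its error is therefore $O(\theta^2)$.

For the matching lower bound, take two equally likely tasks in one dimension. In the first, $y=x$ and $x$ is Bernoulli with mean $\lambda/2$. In the second, $y=-x$ and $x=\sqrt{\lambda/2}$. Their $q$-shot losses are $\frac12H_q(w_0-1)^2$ and $\frac12H_\infty(w_0+1)^2$, where
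$$H_q=\tfrac\lambda2\,\mathbb Ef(\hat s_q),\qquad H_\infty=\tfrac\lambda2f(\tfrac\lambda2),\qquad f(u)=\frac{\lambda^2}{(\lambda+u)^2},$$
and $\hat s_q$ is the mean of $q$ Bernoulli inputs.

In (9) with $r=2$, the coefficient $B_{(2)}$ comes from the second-order Taylor term $\frac12f''(\lambda/2)\operatorname{Var}(x^2)$. This gives
$$\frac{H_q}{H_\infty}=1+\frac{2-\lambda}{3q\lambda}+O(\theta^2),\qquad \arg\min L_q=\frac{H_q-H_\infty}{H_q+H_\infty}=\frac{2-\lambda}{6q\lambda}+O(\theta^2).$$
The minimizers for $q=n_1$ and $q=n$ differ by a quantity of order $\theta$. By the form of the test loss in the proof of Lemma A.2, the relative excess loss of train-val has order $\theta^2$. ∎
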